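# Sharp Real-Time Oracle Inequalities for Online Cross-Validation with Monotone Learning Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

The discrete online super learner predicts each new observation with the candidate whose online cross-validated risk is currently smallest. Its known oracle inequalities score a different object: the candidate selected at the end, as though it had been used throughout. We determine the best oracle inequality for the predictions actually issued. We consider losses that satisfy a Bernstein-type condition with constant $M$, and libraries of $K$ candidates whose realized excess risks never increase.

Suppose that the oracle's expected cumulative excess risk is asymptotic to $xM\log K\log n$ and dominates the risk of the first prediction. The expected real-time excess risk is then asymptotically at most $y$ times that of the oracle, where $y>1$ solves $y-1/y-2\log y=2/x$. When $K$ grows as a power of $n$, this factor is attained with i.i.d. data and candidates that ignore the data, even though the finally selected candidate is asymptotically equivalent to the oracle. For bounded losses and every $K\ge2$, we also find the finite-sample remainder up to a constant. With leading constant one and $n/\log K$ large, it is of order $(\log K/n)^{1/3}$ per observation. The upper bounds extend to arbitrary libraries through an explicit term that measures distance from monotonicity.

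## 1 Introduction

Forecasting systems often train many algorithms side by side and report, at each time, the forecast of whichever has the best record. A hospital might choose in this way among several continually updated models of patient risk. The model in use then changes over time, and what matters to the hospital is the quality of the forecasts it acted on.

Benkeser, Lendle, Ju and van der Laan (2016) formalized this procedure as the discrete online super learner. Building on van der Laan and Dudoit (2003), they proved an oracle inequality whose remainder is logarithmic in the size of the library. They concluded that the procedure is asymptotically as good as the best candidate, even with $n^2$ candidates. Their inequality, however, takes the candidate that leads at time $n$ and averages its risk over the whole past. This need not be the average risk of the forecasts that were reported. For unrestricted libraries the two can be far apart, because a candidate may deteriorate as soon as it takes the lead. Learning algorithms are supposed to improve with data, so it is natural to ask what can be guaranteed when they do.

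We answer this question for libraries whose realized learning curves are non-increasing, under the Bernstein-type condition of Appendix B. Provided the first prediction has negligible risk, equivalence with the oracle holds in real time once the oracle's cumulative excess risk is large compared with $\log K\log n$. In hindsight, $\log K$ suffices. For libraries of polynomial size we show that the larger threshold is necessary, and we compute the exact worst-case ratio at the threshold. For bounded losses, a second construction gives the optimal order of the finite-sample remainder for every $K\ge2$.

Section 2 sets up the problem and Section 3 reviews earlier work. Section 4 describes the results, Section 5 illustrates the monotonicity condition, and Section 6 discusses limitations. The Appendix contains the formal statements and proofs.

## 2 Formulation of the problem

### 2.1 Statistical model and loss function

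We use the model of Benkeser et al. (2016). Observations $O(t)$ arrive in sequence, and the law of $O(t)$ given the past depends on a summary $Z(t)$ of that past. The target $\psi_0$ minimizes the conditional mean of a loss $L(\psi)(Z(t),O(t))$. Independent and identically distributed (i.i.d.) observations are a special case. We number the observations after any initial training period by $t=1,\dots,n$, and write $\mathcal F_t$ for the history through time $t$.

A library consists of $K\ge2$ candidates, and $\hat\Psi_{k,t-1}$ is the estimate of candidate $k$ based on $\mathcal F_{t-1}$. Its excess loss and excess risk at time $t$ are
$$
X_{k,t}=\{L(\hat\Psi_{k,t-1})-L(\psi_0)\}(Z(t),O(t)),\qquad r_{k,t}=E(X_{k,t}\mid\mathcal F_{t-1})\ge0 .
$$
We assume that $X_{k,t}$ fluctuates with variance at most $Mr_{k,t}$, in the exponential-moment sense of Assumption A0 in Appendix B. This follows from Assumptions A1 and A2 of Benkeser et al.

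### 2.2 Hindsight risk and real-time risk

Let $S_{k,t}=\sum_{u\le t}X_{k,u}$ be the *score* of candidate $k$. The online cross-validation selector, or *leader*, is $k_t=\arg\min_kS_{k,t}$. It is computable because the term $L(\psi_0)$ is common to all candidates. Ties go to the smallest index, so $k_0=1$. We compare three quantities:
$$
D_n=E\min_k\sum_{t=1}^nr_{k,t},\qquad H_n=E\sum_{t=1}^nr_{k_n,t},\qquad R_n=E\sum_{t=1}^nr_{k_{t-1},t}.
$$
In the notation of Benkeser et al., the oracle risk $D_n$ is $nE_0d_{0n}(\hat\Psi_{\tilde k_n},\psi_0)$, and the *hindsight risk* $H_n$ is $nE_0d_{0n}(\hat\Psi_{k_n},\psi_0)$. The *real-time risk* $R_n$ applies the same criterion to the discrete online super learner itself.

### 2.3 Monotone libraries

A library is *monotone* if $r_{k,1}\ge\dots\ge r_{k,n}$ almost surely for every $k$. These learning curves may be random and may cross any number of times. For a general library we measure distance from monotonicity by
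$$
\Omega_n=\inf_\rho\,E\sum_{t=1}^n\max_k\big(\sqrt{r_{k,t}}-\sqrt{\rho_{k,t}}\big)^2 ,
$$
where the infimum is over random arrays with $\rho_{k,1}\ge\dots\ge\rho_{k,n}\ge0$. Monotone libraries have $\Omega_n=0$.

## 3 Earlier work on online selection

The inequality of Benkeser et al. was strengthened by Ecoto, Bibaut and Chambaz (2021), who removed two of its assumptions and allowed many dependent units at each time. Malenica et al. (2021) treated collections of time series. These results concern the hindsight risk. Under A0 the basic hindsight bound is
$$
H_n\le(1+\delta)D_n+CM\,\frac{\log K}{\delta},\qquad 0<\delta\le1. \tag{1}
$$
Ing (2007) and Zhang and Lei (2023) also study the model that accumulated prediction errors select at the end of the sample. For a monotone library one can deduce a real-time bound from (1), since $R_n\le R_1+\sum_{t<n}H_t/t$. This loses a factor $1/(1-a)$ when the best learning curve is $t^{-a}$ with $0<a<1$, so it does not yield asymptotic equivalence.

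In online learning the procedure is called *follow the leader*. Its failure on unrestricted sequences is classical (Kalai and Vempala, 2005), and its regret is incurred when the lead changes (de Rooij et al., 2014). Exponentially weighted averages avoid the failure (Cesa-Bianchi and Lugosi, 2006; Wintenberger, 2017), but they are different estimators. The closest real-time result for selection that we know is due to Poland and Hutter (2005). For selection by likelihood among $K$ models, one of which is true, they bound the cumulative squared prediction error by a multiple of $K$ and show that linear growth can occur. Our bounds are logarithmic in $K$ and need no correct candidate, at the price of a factor $\log n$ and the term $\Omega_n$.

Cube-root rates are familiar from the competition between noise and a parabolic drift (Chernoff, 1964) and from tracking a changing best expert (Wei, Hong and Lu, 2016). Here one arises against a single fixed candidate. The effect also differs from the catch-up phenomenon of van Erven, Grünwald and de Rooij (2012), since in our main example the same candidate is best at every time.

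## 4 Real-time performance of the discrete online super learner

### 4.1 A real-time oracle inequality

For $0<b<1$ define
$$
A(b)=\frac{2}{b^2}\Big(\log\frac1{1-b}-b\Big)=1+\frac{2b}{3}+\frac{b^2}{2}+\cdots .
$$
For a monotone library with $R_1=O(M\log K)$, Theorem 1 gives
$$
R_n\le\{A(b)+o(1)\}\,D_n+\Big\{\frac{2}{b^2}+o(1)\Big\}\,M\log K\log n . \tag{2}
$$
The proof starts from a simple fact. Over every window that ends at the present, the score of the current leader has grown by no more than the minimum score has. This bounds the leader's recent risk, and monotonicity transfers the bound to its next prediction. We then mix the windows with weights for which the increments of the minimum score telescope.

### 4.2 The exact worst-case ratio

Suppose that $D_n/(M\log K\log n)\to x\in(0,\infty]$. Optimizing (2) over $b$ gives $\limsup R_n/D_n\le y(x)$, where $y(x)\ge1$ is the unique solution of
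$$
\varphi(y):=y-\frac1y-2\log y=\frac2x . \tag{3}
$$
Since $y(\infty)=1$, real-time equivalence holds above the threshold $\log K\log n$. The approach to one is slow: $y(x)-1\sim(6/x)^{1/3}$. The ratio is $2$ at $x\approx17.6$ and is still $1.1$ at $x\approx6900$.

Theorem 2 shows that $y(x)$ is attained whenever $K$ grows as a power of $n$, and in a wider range. In that range neither constant in (2) can be lowered without raising the other, for any $b$. The example satisfies Assumptions A1–A4 of Benkeser et al. and has $H_n/D_n\to1$.

The extremal library consists of one steadily improving candidate and many copies of it that stop improving at various times. Each group of copies varies the direction of its errors just enough for its luckiest member to keep pace with the good candidate. The lead is then held, most of the time, by a copy that stopped improving long ago.

### 4.3 Finite samples and small libraries

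Under A1 and A2, Theorem 1 also gives, for monotone libraries,
$$
R_n\le(1+\delta)D_n+C\,\frac{\log K}{\delta^2}\log\Big(2+\frac{n\delta^3}{\log K}\Big).
$$
Theorem 3 matches this remainder up to a constant for every $K\ge2$, all small $\delta$ and all $n\ge\delta^{-3}\log K$. Compared with (1), both the extra factor $1/\delta$ and the extra logarithm are therefore necessary, already for two candidates.

Taking $\delta=(\log K/n)^{1/3}$ in the two theorems shows that, for large $n/\log K$, the worst case of $(R_n-D_n)/n$ over monotone libraries is of order $(\log K/n)^{1/3}$. The hindsight bound in Theorem 2 of Benkeser et al. is of order $(\log K/n)^{1/2}$.

## 5 Examples with independent identically distributed data

**Smoothers are nearly monotone.** Let $O(0),O(1),\dots$ be i.i.d. $N(\psi_0,\sigma^2I)$ in any finite dimension, with loss $\|O-\psi\|^2$. Then A0 holds with $M=4\sigma^2$. Suppose that $\hat\Psi_{k,t-1}$ is a $t^{-1/2}$-Lipschitz function of the $t$ observations it uses, and that its *expected* risk is non-increasing. This covers any fixed linear smoother of operator norm at most one applied to the running mean, such as a projection or ridge estimator.

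The variable $U=\sqrt{r_{k,t}}$ is then $s$-Lipschitz in standard Gaussian noise, with $s^2=\sigma^2/t$. Hence $P(|U-EU|>z)\le2e^{-z^2/(2s^2)}$ and $\operatorname{Var}U\le s^2$ (Boucheron, Lugosi and Massart, 2013, Theorems 5.6 and 3.20). A union bound, together with $|\sqrt{EU^2}-EU|\le s$, gives
$$
E\max_k\big(\sqrt{r_{k,t}}-\sqrt{Er_{k,t}}\big)^2\le\{6+4\log(2K)\}\,\sigma^2/t .
$$
Thus $\Omega_n=O(M\log K\log n)$. By Theorem 2(a), $R_n/D_n\to1$ whenever $R_1+\sigma^2\log K\log n=o(D_n)$.

**Monotonicity in expectation is not enough by itself.** We adapt the classical counterexample. Let $Y$ be a fair $\{0,1\}$ coin, independent of $W$, which is uniform on $[-1,1]^K$. Under squared error, the prediction $1/2+\sqrt{3r}\,W_k$ has excess risk $r$. Fix a non-increasing sequence $\rho_t\in(0,1/12]$ with divergent sum.

Give every candidate risk $\rho_1/K$ at time one. Afterwards give the leader risk $\rho_t$ and all others risk zero. Ties have probability zero after the first step, so by symmetry $Er_{k,t}=\rho_t/K$, which is non-increasing. Yet $R_n\ge\sum_{t=2}^n\rho_t$ and $D_n\le\sum_{t=1}^n\rho_t/K$. Hence $\liminf R_n/D_n\ge K$.

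## 6 Discussion

For monotone libraries with a negligible first prediction, the conclusion drawn by Benkeser et al. holds in real time when $D_n$ is much larger than $M\log K\log n$. For bounded $M$ this includes polynomial libraries whose oracle converges at a rate $n^{-a}$ with $a<1$. When $D_n$ is of order $M\log K\log n$, the conclusion can fail by any constant factor.

Our results compare expected risks. The lower bounds are worst-case statements, and their libraries are designed for a given $n$ and a given data distribution. The upper bounds hold for dependent data, but there $r_{k,t}$ varies with $Z(t)$, so $\Omega_n$ need not be small. We have not determined the exact constant for fixed $K$, or the corresponding constants for weighted and windowed cross-validation.

## References

D. Benkeser, S. D. Lendle, C. Ju and M. J. van der Laan. Online cross-validation-based ensemble learning. U.C. Berkeley Division of Biostatistics Working Paper 355, 2016.

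S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

H. Chernoff. Estimation of the mode. *Annals of the Institute of Statistical Mathematics*, 16:31–41, 1964.

S. de Rooij, T. van Erven, P. D. Grünwald and W. M. Koolen. Follow the leader if you can, hedge if you must. *Journal of Machine Learning Research*, 15:1281–1316, 2014.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, second edition. Springer, 1998.

B. Derrida. A generalization of the random energy model which includes correlations between energies. *Journal de Physique Lettres*, 46:401–407, 1985.

G. Ecoto, A. F. Bibaut and A. Chambaz. One-step ahead sequential Super Learning from short times series of many slightly dependent data, and anticipating the cost of natural disasters. arXiv:2107.13291, 2021.

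C.-K. Ing. Accumulated prediction errors, information criteria and optimal forecasting for autoregressive time series. *Annals of Statistics*, 35:1238–1277, 2007.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71:291–307, 2005.

I. Malenica, R. V. Phillips, R. Pirracchio, A. Chambaz, A. Hubbard and M. J. van der Laan. Personalized online machine learning. arXiv:2109.10452, 2021.

J. Poland and M. Hutter. Asymptotics of discrete MDL for online prediction. *IEEE Transactions on Information Theory*, 51:3780–3795, 2005.

M. J. van der Laan and S. Dudoit. Unified cross-validation methodology for selection among estimators and a general cross-validated adaptive epsilon-net estimator. Technical report, Division of Biostatistics, U.C. Berkeley, 2003.

T. van Erven, P. D. Grünwald and S. de Rooij. Catching up faster by switching sooner. *Journal of the Royal Statistical Society B*, 74:361–417, 2012.

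C.-Y. Wei, Y.-T. Hong and C.-J. Lu. Tracking the best expert in non-stationary stochastic environments. *Advances in Neural Information Processing Systems*, 2016.

O. Wintenberger. Optimal learning with Bernstein online aggregation. *Machine Learning*, 106:119–141, 2017.

T. Zhang and J. Lei. Online estimation with rolling validation. arXiv:2310.12140, 2023.

# Appendix

## A Oracle inequalities and lower bounds

The assumptions and the *coin model*, an i.i.d. binary regression problem with $M=1$, are defined in Appendix B. Write $\Gamma=M\log K$.

**Theorem 1.** *Assume A0. Let $0<b<1$ and $\tau>0$, and put $A_\tau=A(b)+2/(b\tau)$ and $n_0=\lceil b\tau/(1-b)\rceil$. For every library and every $n\ge n_0$,*
$$
\sqrt{R_n-R_{n_0}}\le\Big\{A_\tau\big(\sqrt{D_n}+\sqrt\Gamma\big)^2+\frac{2\Gamma}{b^2}\log\Big(1+\frac n\tau\Big)\Big\}^{1/2}+\big(1+\sqrt{A_\tau}\big)\sqrt{\Omega_n}. \tag{4}
$$
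*Under A1 and A2 there is a constant $C=C(M_1,M_2)$ such that, for all $n$ and all $0<\delta\le1$,*
$$
R_n\le(1+\delta)D_n+C\,\frac{\log K}{\delta^2}\log\Big(2+\frac{n\delta^3}{\log K}\Big)+C\,\frac{\Omega_n}{\delta}. \tag{5}
$$

**Theorem 2.** *Let $y(x)$ be defined by (3), and let the problem and the library depend on $n$.*

*(a) Assume A0. If $D_n/(\Gamma\log n)\to x\in(0,\infty]$ and $R_1+\Omega_n=o(D_n)$, then*
$$
1\le\liminf R_n/D_n\le\limsup R_n/D_n\le y(x).
$$

*(b) Let $K=K(n)$ satisfy $\log\log n=o(\log K)$ and $\log\log K=o(\log n)$. For each $x\in(0,\infty)$ there are monotone libraries of size $K$ in the coin model, whose candidates do not depend on the training data, such that*
$$
\frac{D_n}{\log K\log n}\to x,\qquad\frac{H_n}{D_n}\to1,\qquad\frac{R_n}{D_n}\to y(x).
$$

**Theorem 3.** *There are absolute constants $c,\delta_0>0$ such that, for all $K\ge2$, $0<\delta\le\delta_0$ and $n\ge\delta^{-3}\log K$, some monotone library of size $K$ in the coin model has*
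$$
R_n\ge(1+\delta)D_n+c\,\frac{\log K}{\delta^2}\log\Big(2+\frac{n\delta^3}{\log K}\Big).
$$

The candidates in Theorem 3 do depend on past data.

## B Assumptions and the model for the lower bounds

Each assumption is required for all $k$ and $t$, almost surely.

**A0.** $Er_{k,t}<\infty$, and for $|\lambda|\le1/M$,
$$
E\big[e^{\lambda(X_{k,t}-r_{k,t})}\mid\mathcal F_{t-1}\big]\le e^{M\lambda^2r_{k,t}/2}.
$$

**A1.** $|X_{k,t}|\le M_1$.

**A2.** $E(X_{k,t}^2\mid\mathcal F_{t-1})\le M_2r_{k,t}$.

A1 and A2 are the assumptions of those names in Benkeser et al., applied to the candidates. They imply A0 with $M=M_2+M_1/3$. To see this, apply the bound $e^z\le1+z+z^2/\{2(1-|z|/3)\}$, valid for $|z|<3$, to $z=\lambda X_{k,t}$, and note that $1-M_1/(3M)=M_2/M$.

**The coin model.** The observations are i.i.d. copies of $(W,Y)$. Here $Y$ is Bernoulli$(1/2)$, and $W=(W_0,\dots,W_K)$ consists of independent uniform signs that are independent of $Y$. The loss is squared error, so $\psi_0=1/2$.

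For $0\le\rho\le1/4$, a candidate *plays risk $\rho$ in direction $j$* if it predicts $1/2+\sqrt\rho\,W_j$. Its excess loss is then
$$
\rho-\sqrt\rho\,\xi_j,\qquad\xi_j=(2Y-1)W_j .
$$
The $\xi_j$ are uniform signs, independent across directions and times. Libraries of such candidates satisfy A0 with $M=1$ (for all real $\lambda$), A1 with $M_1=3/4$, and A2 with $M_2=5/4$.

## C Preliminary material

Write $m_t=\min_kS_{k,t}$ and $\mu_t=Em_t$, with $m_0=0$. The three lemmas in this section use standard arguments.

**Lemma 1.** *Assume A0. For constants $c_u\in[-1,1]$ and any random index $\hat k$,*
$$
E\sum_{u\le t}c_u(X_{\hat k,u}-r_{\hat k,u})\le\frac12E\sum_{u\le t}c_u^2r_{\hat k,u}+\Gamma .
$$

*Proof.* Let $V_k=M^{-1}\sum_{u\le t}\{c_u(X_{k,u}-r_{k,u})-c_u^2r_{k,u}/2\}$. Iterating A0 gives $Ee^{V_k}\le1$. By Jensen's inequality, $EV_{\hat k}\le\log E\sum_ke^{V_k}\le\log K$. □

Let $0<\gamma\le1$ and $t\le n$. Apply the lemma to the oracle with $c_u=\gamma$, and to $k_t$ with $c_u=-\gamma$. This gives
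$$
\mu_t\le\Big(1+\frac\gamma2\Big)D_n+\frac\Gamma\gamma,\qquad\Big(1-\frac\gamma2\Big)E\sum_{u\le t}r_{k_t,u}\le\mu_t+\frac\Gamma\gamma . \tag{6}
$$
These two bounds imply (1). Choosing $\gamma=\min\{1,\sqrt{\Gamma/D_n}\}$ in the first gives
$$
\max_{t\le n}\mu_t\le\big(\sqrt{D_n}+\sqrt\Gamma\big)^2. \tag{7}
$$

**Lemma 2.** *Let $\Delta_t=X_{k_{t-1},t}-(m_t-m_{t-1})$. Then $\Delta_t\ge0$ and $R_n=\mu_n+\sum_{t\le n}E\Delta_t$.*

*Proof.* We have $\Delta_t=S_{k_{t-1},t}-m_t\ge0$. Since $k_{t-1}$ is $\mathcal F_{t-1}$-measurable, $EX_{k_{t-1},t}=Er_{k_{t-1},t}$. Now sum over $t$. □

This is the usual decomposition of the regret of follow the leader (de Rooij et al., 2014).

**Lemma 3.** *Let $T(B,h)$ be the maximum of $B$ independent sums, each of $h$ independent uniform signs.*

*(i) If $B\to\infty$ and $(\log B)/h\to0$, then $T(B,h)/\sqrt{2h\log B}\to1$ in probability.*

*(ii) There is an absolute $c_0\in(0,1]$ such that $ET(B,h)\ge c_0\sqrt{h\log B}$ whenever $B\ge2$ and $h\ge\log B$.*

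*Proof.* Let $\Sigma_h$ denote one such sum.

(i) The upper bound follows from Hoeffding's inequality and a union bound. The moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1) gives $\log P(\Sigma_h\ge z\sqrt h)\sim-z^2/2$ when $z\to\infty$ and $z=o(\sqrt h)$. With $z=(1-\varepsilon)\sqrt{2\log B}$ we get $B\,P(\Sigma_h\ge z\sqrt h)\to\infty$. Independence gives the lower bound.

(ii) Since $E\Sigma_l^4\le3l^2$, the Paley–Zygmund inequality gives $P(\Sigma_l\ge\sqrt l/2)\ge3/32$, and Hölder's inequality gives $E|\Sigma_l|\ge\sqrt{l/3}$. For $B\ge16$, split the $h$ terms into $p=\lfloor\log_{16}B\rfloor$ blocks of length at least $h/(2p)$. Then $P(\Sigma_h\ge\sqrt{hp/8})\ge16^{-p}\ge1/B$, so
$$
ET(B,h)\ge(1-e^{-1})\sqrt{hp/8}-\sqrt h .
$$
This proves the claim for $B$ above an absolute constant. For smaller $B$, use $ET(B,h)\ge ET(2,h)=E|\Sigma_{2h}|/2\ge\sqrt{h/6}$. □

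## D Proof of Theorem 1

Put $a=1-b$ and $g_t=t+\tau$. For $1\le u\le t\le n-1$ define
$$
w_{u,t}=\Big(1-\frac{ag_t}{g_u}\Big)_+,\qquad\pi_{u,t}=\frac{2w_{u,t}-w_{u,t}^2}{b^2g_t},
$$
and set $w_{0,t}=0$. The weights $w_{u,t}$ lie in $[0,b]$ and are non-decreasing in $u$.

**Step 1: the recent past of the leader.** For $0\le s<t$ we have $S_{k_t,t}-S_{k_t,s}\le m_t-m_s$. Multiply by $w_{s+1,t}-w_{s,t}\ge0$ and sum over $s$ to get
$$
\sum_{u\le t}w_{u,t}X_{k_t,u}\le\sum_{u\le t}w_{u,t}(m_u-m_{u-1}).
$$
Lemma 1 with $c_u=-w_{u,t}$ then gives
$$
E\sum_{u\le t}\Big(w_{u,t}-\frac{w_{u,t}^2}{2}\Big)r_{k_t,u}\le\sum_{u\le t}w_{u,t}(\mu_u-\mu_{u-1})+\Gamma .
$$
Multiply by $2/(b^2g_t)$ and sum over $t$. This yields
$$
E\sum_{t=1}^{n-1}\sum_{u\le t}\pi_{u,t}r_{k_t,u}\le\sum_{u=1}^{n-1}v_u(\mu_u-\mu_{u-1})+\frac{2\Gamma}{b^2}\log\Big(1+\frac n\tau\Big), \tag{8}
$$
where
$$
v_u=\frac2{b^2}\sum_{t=u}^{n-1}\Big(\frac1{g_t}-\frac a{g_u}\Big)_+,\qquad v_n=0 .
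$$

**Step 2: telescoping.** We claim that $v_u\ge v_{u+1}$. This is clear if $v_{u+1}=0$. Otherwise let $T$ be the largest $t\le n-1$ with $1/g_t>a/g_{u+1}$. Then
$$
\frac{b^2}2(v_u-v_{u+1})\ge\sum_{t=u}^{T-1}\Big(\frac1{g_t}-\frac a{g_u}\Big)-\sum_{t=u+1}^{T}\Big(\frac1{g_t}-\frac a{g_{u+1}}\Big)=\frac{T-u}{g_u}\Big(\frac1{g_T}-\frac a{g_{u+1}}\Big)\ge0 .
$$
Comparison with an integral gives
$$
v_1\le\frac2{b^2}\Big\{\frac b{g_1}+\int_{g_1}^{g_1/a}\Big(\frac1g-\frac a{g_1}\Big)dg\Big\}\le A_\tau .
$$
By summation by parts and (7), the sum on the right of (8) satisfies
$$
\sum_{u=1}^{n-1}v_u(\mu_u-\mu_{u-1})=\sum_{u=1}^{n-1}(v_u-v_{u+1})\mu_u\le A_\tau\big(\sqrt{D_n}+\sqrt\Gamma\big)^2. \tag{9}
$$

**Step 3: from the past to the next prediction.** For $t\ge n_0$ we have $ag_t\ge g_0$. The quantity $2w_{u,t}-w_{u,t}^2=(1-a^2g_t^2/g_u^2)_+$ is non-decreasing in $u$, so
$$
\sum_{u=1}^t\pi_{u,t}\ge\frac1{b^2g_t}\int_{ag_t}^{g_t}\Big(1-\frac{a^2g_t^2}{g^2}\Big)dg=1 .
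$$
Rescale these weights to $\pi'_{u,t}\le\pi_{u,t}$ with $\sum_u\pi'_{u,t}=1$. For each $u$ we also have $\sum_t\pi'_{u,t}\le v_u\le A_\tau$.

Take an array $\rho$ as in the definition of $\Omega_n$, and let $e_t=\max_k|\sqrt{r_{k,t}}-\sqrt{\rho_{k,t}}|$. For $u\le t$,
$$
\sqrt{r_{k_t,t+1}}\le\sqrt{r_{k_t,u}}+e_{t+1}+e_u .
$$
Apply the triangle inequality in the norm
$$
\|f\|^2=E\sum_{t=n_0}^{n-1}\sum_{u\le t}\pi'_{u,t}f_{u,t}^2 .
$$
The squared norm of the left side is $R_n-R_{n_0}$. That of the first term on the right is bounded by (8) and (9). Those of the other two terms are at most $E\sum_te_t^2$ and $A_\tau E\sum_te_t^2$. Taking the infimum over $\rho$ proves (4).

**Step 4: proof of (5).** Take $b=\delta/8$ and $\tau=b^{-3}\log K$. Then $A_\tau\le(1-b)^{-1}+3b^2$ and $n_0\le1+2b^{-2}\log K$. By A1, the first $n_0$ predictions contribute at most $M_1n_0$. This also settles the case $n<n_0$.

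Square (4), and use $(s+s')^2\le(1+b)s^2+(1+1/b)s'^2$ twice. The coefficient of $D_n$ is $(1+b)^2A_\tau\le1+8b=1+\delta$. The remaining terms have the orders stated in (5). □

## E Proof of Theorem 2

Since $\varphi(1)=0$ and $\varphi'(y)=(1-1/y)^2$, equation (3) has a unique solution in $[1,\infty)$.

### E.1 Upper bound

Note that $\Gamma=o(D_n)$. Fix $b$ and $\tau$, and hence $n_0$. We first show that $R_{n_0}=o(D_n)$. With $e_t$ as above, $r_{k,t}\le2r_{k,1}+4\sum_ue_u^2$ for all $k$ and $t$. Therefore
$$
\mu_t\le ES_{1,t}\le t(2R_1+4\Omega_n).
$$
The second bound in (6), with $\gamma=1$, gives
$$
Er_{k_t,t+1}\le2Er_{k_t,1}+4\Omega_n\le4(\mu_t+\Gamma+\Omega_n).
$$
Thus $R_{n_0}\le C(n_0)(R_1+\Gamma+\Omega_n)$, which is $o(D_n)$. This bound on $R_{n_0}$ and (4) also yield (2), on letting $\tau$ grow slowly.

Now (4) gives
$$
\limsup\frac{R_n}{D_n}\le A(b)+\frac2{b\tau}+\frac2{b^2x}.
$$
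Let $\tau\to\infty$. If $x=\infty$, let $b\to0$. Otherwise take $b=1-1/y$ with $y=y(x)$, so that
$$
A(b)+\frac2{b^2x}=\frac{2(\log y-1+1/y)+\varphi(y)}{(1-1/y)^2}=y .
$$
Finally, Lemma 2 and (6) give $R_n\ge\mu_n\ge(1-\gamma/2)D_n-\Gamma/\gamma$ for every $\gamma\in(0,1]$. Hence $\liminf R_n/D_n\ge1$. This proves (a).

### E.2 The extremal library

The construction introduces independent noise in stages. That device is borrowed from the generalized random energy model of Derrida (1985).

Write $\kappa=\log K$ and fix $1<y'<y(x)$. For a positive integer $p$ let $q=(y')^{1/p}$. As $p\to\infty$, a Riemann sum gives
$$
\frac x2\log q\sum_{a=1}^p\frac{(q^a-1)^2}{q^a}\longrightarrow\frac x2\int_0^{\log y'}(e^s-2+e^{-s})\,ds=\frac x2\varphi(y')<1 .
$$
Fix $p$ so that the left side equals $1-\eta$ for some $\eta>0$. In what follows $x,y',p,q$ are fixed and $n\to\infty$. Put
$$
G=x\kappa\log q,\qquad h_j=\lceil\kappa^2q^j\rceil,\qquad\rho_j=\frac G{\kappa^2q^j},\qquad B_a=\Big\lfloor\exp\frac{G(q^a-1)^2}{2q^a}\Big\rfloor .
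$$
For large $n$ we have $\rho_0\le1/4$. Also $\rho_jh_j=G\{1+o(1)\}$ uniformly in $j$.

Divide time into consecutive cells $j=0,1,\dots$ of lengths $h_j$, and let $J$ be the number of cells that meet $\{1,\dots,n\}$. Since $\log\kappa=o(\log n)$, we have $J\sim\log n/\log q$. The library has two kinds of candidates.

* The *base* candidate plays risk $\rho_j$ in direction $0$ throughout cell $j$.
* For $0\le i<J$, *cohort* $i$ has one member for each $(z_1,\dots,z_p)$ with $1\le z_a\le B_a$. This member copies the base through cell $i$. In cell $i+a$, for $a\ge1$, it plays risk $\rho_i$ in direction $z_{\min(a,p)}$.

There are at most $1+JK^{1-\eta}$ candidates. This is at most $K$ for large $n$, because $\log\log n=o(\kappa)$. Add copies of the base to reach exactly $K$.

The library is monotone and does not use the training data. The base has the smallest risk at every time, so
$$
D_n\sim JG\sim x\kappa\log n .
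$$
It follows from (1) that $H_n/D_n\to1$.

### E.3 Identifying the leader

Fix $\varepsilon\in(0,1/2)$. Consider the first $uh_{i+a}$ steps of cell $i+a$, where $1\le a\le p$, $u\in[\varepsilon,1]$ and $uh_{i+a}$ is an integer. Over these steps, each member of cohort $i$ accumulates more risk than the base, by the amount
$$
u(q^a-1)G+o(\kappa).
$$
The noise in the score of the base is $O_P(\sqrt\kappa)$. Lemma 3(i) applies because $\log B_a$ is of order $\kappa$ and $uh_{i+a}\ge\varepsilon\kappa^2$. So the best choice of $z_a$ lowers the score by
$$
\sqrt{\rho_i}\,T(B_a,uh_{i+a})=\sqrt{2uq^aG\log B_a}+o_P(\kappa)=\sqrt u\,(q^a-1)G+o_P(\kappa).
$$
Its net gain on the base is therefore
$$
(\sqrt u-u)(q^a-1)G+o_P(\kappa). \tag{10}
$$
Lemma 3(i) holds along every admissible sequence, so the error probabilities in (10) tend to zero uniformly in $i$ and $u$. For a complete cell, where $u=1$, the gain is $o_P(\kappa)$.

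Now take a time $t$ that lies a fraction $u\in[\varepsilon,1-\varepsilon]$ of the way through a cell $j\ge p$. The coordinates $z_1,\dots,z_p$ range over a product set, so the best total gain in a cohort is the sum of its best gains in the separate cells. For $1\le a\le p$, cohort $j-a$ has completed $a-1$ cells since it left the base. Its best member is therefore ahead of the base by the amount (10). Cohorts $i\ge j$ are still level with the base.

The main term of (10) is positive and strictly increasing in $a$, with gaps of order $\kappa$. With probability tending to one, uniformly over such times $t$, the best member of cohort $j-p$ is thus strictly ahead of the base and of all later cohorts. On this event the leader belongs to a cohort $i\le j-p$, and
$$
r_{k_t,t+1}\ge\rho_{j-p}=y'\rho_j .
$$
Summing over these times gives $R_n\ge\{1-2\varepsilon-o(1)\}y'JG$. Since $\varepsilon$ is arbitrary, $\liminf R_n/D_n\ge y'$.

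This holds for every $y'<y(x)$, always with $D_n/(\kappa\log n)\to x$. Let $y'$ increase to $y(x)$ sufficiently slowly with $n$. The resulting libraries have $\liminf R_n/D_n\ge y(x)$, and part (a) supplies the reverse inequality. □

*Remark.* Assumptions A3 and A4 of Benkeser et al. also hold in this example, for any sufficiently slowly increasing sequence $M_{3n}$. The oracle's cumulative risk is the constant $D_n$, which tends to infinity. The cumulative risk of candidate $k_n$ is at least $D_n$ and has mean $H_n\sim D_n$, so its ratio to its mean tends to one in probability.

## F Proof of Theorem 3

A small library cannot discard candidates as in Appendix E, so we reuse them. They alternate between racing at equal risk and regrouping, during which those that are behind improve first.

**Construction.** Let $\kappa=\log K$ and take $c_0$ from Lemma 3. Fix an absolute constant $C_1\ge1$ with $\sum_{i\ge1}e^{(10-C_1)i}\le c_0/4$. Put
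$$
\theta=\frac{32C_1\delta}{c_0},\qquad G=\frac{C_1^2\kappa}{\theta^2},\qquad\omega=\sqrt{G\kappa},\qquad\rho_j=\frac{(1-\theta)^j}{4},\qquad h_j=\lceil G/\rho_j\rceil .
$$
Choose $\delta_0$ so that $\theta\le c_0^2/512$. Note that $\theta G=C_1\omega$, that $G\le\rho_jh_j\le2G$, and that $h_j\ge\kappa$. Let
$$
z=\frac{\theta n}{16G},\qquad J=\Big\lfloor\frac{\log z}{2\theta}\Big\rfloor .
$$
Then $z\ge2048\,n\delta^3/\kappa\ge2048$, and so $J\ge(\log z)/(4\theta)\ge1/\theta$.

There are $J$ rounds, indexed by $j=0,\dots,J-1$. Round $j$ has two parts of $h_j$ steps each.

* *Race.* Candidate $k$ plays risk $\rho_j$ in direction $k$.
* *Regrouping.* Let $d_k$ be the amount by which the score of candidate $k$ exceeds the minimum at the end of the race. Candidate $k$ plays risk $\rho_j-\min(d_k,\theta G)/h_j$ in direction $0$.

After the last round all candidates play risk zero. The $d_k$ are functions of past data. The risks used in regrouping lie in $[\rho_{j+1},\rho_j]$, so the library is monotone. The rounds fit within the horizon, since
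$$
2\sum_{j<J}h_j\le16G\sum_{j<J}(1-\theta)^{-j}\le\frac{16G}\theta e^{2\theta J}\le n .
$$

**Step 1: every race starts close to a tie.** Let $V_j$ be the range of the scores at the start of round $j$. In the race, candidate $k$ adds $\rho_jh_j-N_{k,j}$ to its score, where $N_{k,j}$ is $\sqrt{\rho_j}$ times a sum of $h_j$ signs. Put $U_j=2\max_k|N_{k,j}|$. Let $F_j$ be $\theta\sqrt{\rho_j}$ times the absolute value of the sum of $\xi_0$ over the regrouping steps, and set $F_{-1}=0$. The variables $U_j$ and $F_j$, over all $j$, are mutually independent.

Up to a shift common to all candidates, the drift during regrouping changes $d_k$ to $(d_k-\theta G)_+$. The noise amplitudes of any two candidates differ by at most $\sqrt{\rho_j}-\sqrt{\rho_{j+1}}\le\theta\sqrt{\rho_j}$. Hence
$$
V_{j+1}\le(V_j+U_j-C_1\omega)_++F_j .
$$
Starting from $V_0=0$, induction gives
$$
V_j\le F_{j-1}+\max_{0\le i\le j}\ \sum_{l=j-i}^{j-1}(F_{l-1}+U_l-C_1\omega). \tag{11}
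$$

Each $N_{k,j}$ is sub-Gaussian with variance parameter at most $2G$. With $s=2\kappa\ge1$, Jensen's inequality gives
$$
Ee^{U_j/\omega}\le\big(Ee^{sU_j/\omega}\big)^{1/s}\le\big(2Ke^{4s^2/\kappa}\big)^{1/s}\le e^9 .
$$
Also $Ee^{F_j/\omega}\le2e^{\theta^2/\kappa}\le e$ and $EF_j\le\theta\sqrt{2G}\le2\theta\omega$. Bound the maximum in (11) by the sum of the positive parts, and use $v_+\le\omega e^{v/\omega}$. We obtain
$$
EV_j\le2\theta\omega+\omega\sum_{i\ge1}e^{(10-C_1)i}\le c_0\omega/2 .
$$

**Step 2: every race is costly.** During race $j$ the selector accumulates risk exactly $\rho_jh_j$. The minimum score grows by at most $V_j+\rho_jh_j-\max_kN_{k,j}$. By Lemma 3(ii),
$$
\sum_{t\text{ in race }j}E\Delta_t\ge E\max_kN_{k,j}-EV_j\ge c_0\omega/2 .
$$
All other $\Delta_t$ are non-negative, so Lemma 2 gives $R_n\ge\mu_n+c_0J\omega/2$.

**Step 3: comparison with the oracle.** Every candidate has cumulative risk at most $4JG$. Its total noise is therefore sub-Gaussian with that variance parameter. The maximal inequality for sub-Gaussian variables gives
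$$
\mu_n\ge D_n-\sqrt{8JG\kappa}=D_n-\sqrt{8J}\,\omega\ge D_n-c_0J\omega/8 ,
$$
where the last step uses $J\ge1/\theta\ge512/c_0^2$. Moreover $\delta D_n\le4\delta JG=c_0J\omega/8$. Combining these bounds,
$$
R_n-(1+\delta)D_n\ge\frac{c_0J\omega}4\ge\frac{c_0C_1}{16}\,\frac{\kappa\log z}{\theta^2}.
$$
Since $\theta$ is an absolute multiple of $\delta$ and $z\ge2+n\delta^3/\kappa$, the theorem follows. □
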